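# Telling Candidate Causal Graphs Apart with Few Multi-Perturbation Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for designing causal experiments often replace a Markov equivalence class by a list of $N$ candidate DAGs. We ask how many hard interventions are needed to find the true DAG on such a list, whatever the number of variables. For interventions of unrestricted size, we determine the worst case up to an additive constant for every number of batches. A deterministic design needs $\frac12\log N$ experiments in one batch and $\log\log N$ in two or more. A randomized design needs only $\log\log\log N$, and reaches this in two batches with bounded error or three with no error. The main tool is a two-batch design of $m$ experiments that leaves at most a $2^{-2^{m-1}+O(m)}$ fraction of the entropy of every prior, without knowing the prior. This rate is optimal for two batches. Limiting each experiment to $q$ perturbations adds a term of order $N/q$.

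## 1 Introduction

Observational data determine a causal DAG only up to its Markov equivalence class (MEC), and interventions are needed to go further. Since an MEC can be exponentially large, design methods often work with a list of candidates, obtained by sampling or bootstrapping [1, 18].

Sussex, Krause and Uhler [18] take this approach for experiments that perturb up to $q$ of the $p$ variables at once. Their objective $\tilde F_\infty$ measures the uncertainty that remains on the list. Their algorithm chooses $m$ experiments from a separating system of the whole graph, and is guaranteed to remove a fraction $m/(\lceil p/q\rceil\lceil\log p\rceil)$ of the uncertainty. A separating system distinguishes all members of the MEC, although the objective only requires distinguishing the listed ones. This suggests a question: *how many experiments does the list itself need?*

A short list can be hard. Reverse an ordering of $k$ nodes by adjacent swaps, swapping each pair exactly once. The $\binom k2+1$ orderings along the way orient the complete graph $K_k$, and we call them the *swap list*. For every edge, two members of this list differ on that edge alone. A single batch that distinguishes them must therefore separate every pair of nodes, just as if all $k!$ orderings were possible.

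We show that the swap list is the worst case for one batch, and that a second batch and randomization each give an exponential improvement. For example, six randomized experiments in two batches find the true DAG on any list of $2^{1{,}000{,}000}$ candidates with probability above $99\%$.

Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 gives the designs and their matching lower bounds. Proofs are in the appendix.

## 2 Background and Problem Statement

**Causal DAGs.** We use the infinite-sample model of [18], with faithfulness and no unobserved confounders. The true DAG $G$ on $[p]$ belongs to a known MEC $\mathcal G$. Let $E$ be the set of undirected edges of its essential graph. We identify $G$ with its orientation $x(G)\in\{0,1\}^E$. Parents, neighbors and cliques always refer to edges of $E$. Logarithms are base 2.

**Interventions.** An *experiment* is a hard intervention on a set $I\subseteq[p]$. It *separates* two nodes, or *cuts* the edge between them, if it contains exactly one of them. Its *outcome* is the orientation of the edges it cuts. A set and its complement cut the same edges, so $q=\lfloor p/2\rfloor$ is no restriction. We impose no smaller limit until Section 4.3.

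The essential graph $\mathrm{Ess}^\xi(G)$ after experiments $\xi$ is computed from their outcomes by the Meek rules [15]. The connected components of its undirected part are its *chain components*. We use three facts from Hauser and Bühlmann [10, Theorem 10, Corollary 13, Propositions 15 and 16].

- **(F1)** Two members of $\mathcal G$ are $\xi$-Markov equivalent if and only if they give the same outcomes on $\xi$.
- **(F2)** $\mathrm{Ess}^\xi(G)$ has no partially directed cycle. Its chain components are chordal, and each lies on one side of every $I\in\xi$.
- **(F3)** In every member of $\mathcal G$, the parents of each node form a clique.

By (F2), chain components are *convex*: a directed path of $G$ that starts and ends in one chain component stays inside it.

**Strategies.** An *$r$-batch strategy* runs at most $r$ batches of experiments. Each batch may depend on earlier outcomes and on a random seed independent of $G$. We write $Y$ for the seed together with all outcomes.

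**Objective 1 (Residual entropy).** Given a prior $\pi$ on $\mathcal G$ and at most $m$ experiments in total, minimize $H(G\mid Y)$.

For a fixed batch $\xi$ and the uniform prior on a list of distinct DAGs, $H(G\mid Y)=-\tilde F_\infty(\xi)$. Let $\rho_r(m)$ be the supremum, over all MECs and all priors with $H(G)>0$, of the smallest ratio $H(G\mid Y)/H(G)$ achievable in $r$ batches.

**Objective 2 (Identification).** Given a list $\tilde{\mathcal G}\subseteq\mathcal G$ of at most $N$ DAGs that contains $G$, output $G$ using few experiments.

We consider three kinds of strategy.

- A *deterministic* strategy uses no seed and is always correct.
- A *zero-error* strategy is correct with probability 1 for every listed $G$.
- A *bounded-error* strategy is correct with probability at least $2/3$ for every listed $G$.

The cost of a zero-error strategy is its expected number of experiments on the worst listed $G$. For the other two kinds, the cost is the largest number of experiments ever used.

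## 3 Related Work

Eberhardt et al. [8] showed that about $\log p$ experiments identify any DAG. For a known MEC, Hauser and Bühlmann [11] showed that the deterministic worst case is $\lceil\log\omega\rceil$, where $\omega$ is the size of the largest undirected clique. Shanmugam et al. [17] study experiments of bounded size.

The closest work is by Hu, Li and Vetta [12], who proved that randomization lowers the worst-case expected number of experiments to $\Theta(\log\log p)$. We take from them the idea of shrinking cliques by random experiments and then coloring what remains. Their bound grows with $p$, because every edge must be oriented. Our Theorem 2 recovers their upper bound and lets $\log N$ replace $p$. Merely restricting attention to nodes that distinguish the candidates would not do this, since $\Omega(N)$ such nodes may be needed.

Budgeted design [1, 9, 18] compares a batch with the best batch of the same size. We instead determine how much the best designs achieve in the worst case. Choo and Shiragur [4] study limited adaptivity, and Choo et al. [3] study search guided by one suggested DAG. Both measure cost relative to the number of single-node or bounded-size interventions that verify the true DAG.

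Our proofs adapt Shearer's inequality [7], the halving algorithm [14], Bondy's argument for distinguishing $N$ vectors by $N-1$ coordinates [2], and the product argument for decision trees [16]. The forest in Algorithm 2 is the Hasse diagram studied in [5]. Verifying a DAG by cutting the edges of a forest is an idea from [6].

## 4 Designs with Few Batches

### 4.1 Reducing the Entropy

A batch of $m$ uniformly random sets leaves each edge uncut with probability $2^{-m}$. Algorithm 1 does far better. It spends one experiment at random and the rest on a coloring. The coloring has a fixed number of colors and is allowed to fail on large cliques.

> **Algorithm 1: Split and Color (SC)**
>
> **Input:** the essential graph and a budget $m\ge2$. Set $K=2^{m-1}$.
>
> 1. Fix a topological order $\sigma$ of any member of $\mathcal G$. Let $Q_v$ consist of $v$ and its $\sigma$-earlier neighbors.
> 2. *Batch 1.* Intervene on a uniformly random $I\subseteq[p]$. Let $T(v)$ be the chain component of $v$ in $\mathrm{Ess}^{\{I\}}(G)$.
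> 3. In the order $\sigma$, give $v$ the least color $c(v)\in\{0,\dots,K-1\}$ not used on $(Q_v\cap T(v))\setminus\{v\}$. If there is none, set $c(v)=0$.
> 4. *Batch 2.* For $b=1,\dots,m-1$, intervene on the nodes whose color has $b$th bit equal to 1.

Write $\varepsilon_m=(K+1)2^{-K}$. Then $\varepsilon_5<2.6\cdot10^{-4}$ and $\varepsilon_6<7.7\cdot10^{-9}$.

**Lemma 1.** *For every $G\in\mathcal G$ and $e\in E$, SC leaves $e$ unoriented with probability at most $\varepsilon_m$.*

Thus SC orients a $1-\varepsilon_m$ fraction of the edges in expectation, under any prior and any nonnegative edge weights. Shearer's inequality does not directly turn this into an entropy bound, because the set of unoriented edges depends on $G$. However, a bound that holds for each $G$ separately is enough.

**Lemma 2.** *Suppose that, for every $G\in\mathcal G$, a strategy leaves each edge unoriented with probability at most $\varepsilon$. Then:*

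*(a) $H(G\mid Y)\le\varepsilon H(G)$ for every prior.*

*(b) Every list of $N$ DAGs has a polynomial-time decoder that errs with probability at most $\varepsilon\log N$ on each listed $G$.*

**Theorem 1.** *SC achieves $H(G\mid Y)\le\varepsilon_mH(G)$ for all priors simultaneously. Moreover, for $m\ge2$,*

$$\rho_1(m)=2^{-m},\qquad \rho_2(m)=2^{-2^{m-1}\pm O(m)},\qquad \varepsilon_{m+3}\le\rho_r(m)\le\varepsilon_m\quad\text{for all } r\ge2 .$$

A second batch therefore changes the decay from exponential to doubly exponential. In the worst case, unlimited further batches and full knowledge of the prior are together worth at most three experiments.

### 4.2 Identifying a Candidate

Lemmas 1 and 2 give two-batch strategies for Objective 2.

**Proposition 1.** *Let $N\ge4$ and $0<\delta\le1/3$.*

*(a) SC with $m=\max\{4,\lceil\log\log(\delta^{-1}\log N)\rceil+2\}$ identifies each listed DAG with probability at least $1-\delta$.*

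*(b) With $m=\lceil\log\log N\rceil+3$, the first experiment of SC can be chosen deterministically so that every listed DAG is identified.*

In part (a), only the decoder needs to know the list.

To avoid all errors, we use the first batch to guess a DAG close to the truth, and aim the second batch at that guess. If $v$ has a parent in $G$, let $h_G(v)$ be its last parent in the order that $G$ induces on the parent clique. The edges $h_G(v)\to v$ form a rooted forest.

> **Algorithm 2: Guess, Check and Color (GCC)**
>
> **Input:** the essential graph and a prior $\pi$.
>
> 1. *Batch 1.* Intervene on a uniformly random set $I_1$. Let $G_0$ be a most probable DAG among those consistent with the outcome.
> 2. *Batch 2.* Intervene on the set $J$ of nodes at odd depth in the forest of $h_{G_0}$, and on a fresh uniformly random set $I_2$.
> 3. *Batch 3.* Color the remaining chain components optimally, and run one experiment for each bit of the colors.

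**Theorem 2.** *GCC orients every edge of every $G\in\mathcal G$. Its expected number of experiments on $G$ is at most*

$$4+\log(4+\log\mu),\qquad\text{where }\ \mu=\min\Big\{p,\ 2\log\frac1{\pi(G)}+3\Big\}.$$

For the uniform prior on a list, this is at most $\log\log\log N+O(1)$. For a general prior, Jensen's inequality bounds the average by $\log\log(H(G)+4)+O(1)$. If the truth is missing from the list, GCC still finds it, with at most $\log\log p+O(1)$ expected experiments.

Our main result shows that these rates, and the numbers of batches used to reach them, are optimal.

**Theorem 3.** *As $N\to\infty$, the optimal cost of identification on the worst list of at most $N$ DAGs is as follows, up to an additive absolute constant.*

| Batches | Deterministic | Zero-error | Bounded-error |
|---|---|---|---|
| 1 | $\frac12\log N$ | $\frac12\log N$ | $\log\log N$ |
| 2 | $\log\log N$ | $\log\log N$ | $\log\log\log N$ |
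| 3 or more | $\log\log N$ | $\log\log\log N$ | $\log\log\log N$ |

*All upper bounds are attained in time polynomial in $p$ and $N$.*

Structured lists can be easier still. Let $d$ be the VC dimension of the list, meaning the largest number of edges on which it realizes all combinations of orientations. By [13], the list can be ordered so that each member is distinguished from all later ones by $O(d^2)$ edges. Run SC and output the last member that agrees with the oriented edges. By Lemma 1 and a union bound, the error probability is $O(d^2\varepsilon_m)$. Hence $\log\log(d+4)+O(1)$ experiments suffice with bounded error, however long the list is.

### 4.3 Limiting the Number of Perturbations

Call an experiment *$q$-sparse* if it has at most $q$ targets.

**Theorem 4.** *(a) Every strategy for a list of $N$ DAGs can be simulated with $q$-sparse experiments, using the same number of batches and at most $(N-1)/q$ additional experiments on every run.*

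*(b) With $q$-sparse experiments, each entry $f(N)$ of the table becomes $\Theta(N/q+f(N))$.*

*(c) SC can be simulated, without any list, by at most $m+3p/(2q)$ $q$-sparse experiments in expectation.*

## 5 Conclusions

We determined how many multi-perturbation experiments are needed to distinguish $N$ Markov equivalent DAGs, and how quickly such experiments can remove entropy. In the worst case, batches beyond the third save only a constant number of experiments. For fully adaptive strategies, Theorem 1 places $2^{-m}\log(1/\rho_r(m))$ asymptotically between $1/2$ and $2$, and the exact constant remains open. All results assume exact outcomes and do not address the number of samples per experiment.

## Appendix

All lower bounds use disjoint unions of cliques. Ordering each clique gives a DAG without v-structures, so all such DAGs on the same union are Markov equivalent. We also use repeatedly that $t$ experiments divide the nodes into at most $2^t$ classes of mutually unseparated nodes.

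### A.1 Proof of Lemma 1

Let $e=uv$ with $u$ before $v$ in $\sigma$, and suppose $e$ ends unoriented. Then $u\in Q_v\cap T(v)$ and $c(u)=c(v)$. So no color was free for $v$, which forces $|Q_v\cap T(v)|\ge K+1$.

By (F3), $Q_v$ is a clique, so $G$ orders it linearly. Call a set of $K+1$ consecutive nodes in this order a *window of $v$* if it contains $v$. There are at most $K+1$ windows, and they do not depend on $I$.

By convexity, $Q_v\cap T(v)$ is an interval of this order containing $v$. It therefore contains a window, and by (F2) that window lies on one side of $I$. Each window does so with probability $2^{-K}$. A union bound gives $(K+1)2^{-K}$. ∎

### A.2 Proof of Lemma 2

Fix an order on $E$ and write $x=x(G)$. The transcript $Y$ determines the set $Z$ of unoriented edges and the values $x_e$ for $e\notin Z$.

**(a)** Let $\ell_e(G)=-\log\pi(x_e\mid x_{<e})\ge0$. By the chain rule, $\sum_e\mathbb E\,\ell_e(G)=H(G)$.

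Given $Y$, generate a random string in $\{0,1\}^E$ one edge at a time. If $e\notin Z$, copy the known value. If $e\in Z$, draw the value from $\pi$ conditioned on the prefix generated so far, or arbitrarily if that prefix has probability zero. Let $\nu_Y$ be the law of this string. On the true string,

$$-\log\nu_Y(x)=\sum_{e\in Z}\ell_e(G).$$

Entropy is at most cross-entropy, so

$$H(G\mid Y)\le\mathbb E[-\log\nu_Y(x)]=\sum_e\mathbb E\big[\ell_e(G)\,\mathbb P(e\in Z\mid G)\big]\le\varepsilon H(G).$$

**(b)** The decoder also builds a string one edge at a time. It copies known values. At each $e\in Z$, it takes the majority value among the listed DAGs that agree with its current prefix, using a fixed tie rule.

Call $e$ *critical for $G$* if $x_e$ differs from the majority value among the listed DAGs that agree with $x_{<e}$. Each critical edge at least halves the set of agreeing DAGs, and this set always contains $G$. So $G$ has at most $\log N$ critical edges, and they depend only on $G$ and the list.

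If all critical edges are oriented, induction along $E$ shows that the decoder outputs $x$. A union bound finishes the proof. ∎

### A.3 A Hard List for Adaptive Strategies

The following lemma restricts the usual halving adversary [8, 11] to a small set of orderings.

**Lemma 3.** *For every $m\ge1$ there is a list $\mathcal B_m$ of size $M$, with $2^{m+1}\le M\le2^{2^{m+1}-1}$, that has the following property. On the product of $L\ge1$ disjoint copies of $\mathcal B_m$, every deterministic strategy with $m$ experiments produces at most $(M-1)^L$ distinct outcome sequences.*

*Proof.* Put $n_j=2^{m-j}+1$ for $0\le j\le m$, and $n_{m+1}=1$. Consider all chains

$$[n_0]=A_0\supset A_1\supset\dots\supset A_{m+1},\qquad |A_j|=n_j .$$

Each chain gives an ordering of $K_{n_0}$ that lists $A_0\setminus A_1,\ A_1\setminus A_2,\ \dots,\ A_{m+1}$, each in increasing order. Let $\mathcal B_m$ be the set of these orderings. Distinct chains give distinct orderings, so $M=\prod_{j=0}^m\binom{n_j}{n_{j+1}}$. The $j$th factor lies between $2$ and $2^{n_j-1}$, which gives the bounds on $M$.

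First let $L=1$. When the strategy chooses its $j$th experiment $I_j$, pick $A_j\subset A_{j-1}$ on one side of $I_j$. This is possible because $n_j=\lceil n_{j-1}/2\rceil$. Orderings that share $A_0,\dots,A_j$ differ only on edges inside $A_j$, and none of $I_1,\dots,I_j$ cuts such an edge. They therefore share their first $j$ outcomes. After $m$ steps, two orderings still share all outcomes, so there are at most $M-1$ outcome sequences.

For general $L$, let $\lambda_t(\mathcal A)$ be the largest number of outcome sequences that $t$ adaptive experiments can produce on a nonempty list $\mathcal A$. Then $\lambda_0=1$ and

$$\lambda_t(\mathcal A)=\max_I\sum_{\mathcal C}\lambda_{t-1}(\mathcal C),$$

where $\mathcal C$ ranges over the outcome classes of $I$ in $\mathcal A$.

On a product of lists over disjoint node sets, an experiment is a free choice of one experiment per factor, and its classes are the products of their classes. Induction on $t$ gives $\lambda_t(\prod_i\mathcal A_i)=\prod_i\lambda_t(\mathcal A_i)$. The claim now follows from the case $L=1$. ∎

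### A.4 Proof of Theorem 1

Lemmas 1 and 2(a) give the guarantee for SC, and hence $\rho_r(m)\le\varepsilon_m$ for $r\ge2$. Applying Lemma 2(a) to $m$ independent uniform sets gives $\rho_1(m)\le2^{-m}$.

For the lower bounds it suffices to treat deterministic strategies, since $H(G\mid Y)$ is an average over seeds.

**One batch.** Take $L$ copies of $K_n$ and one uniformly random pair $\{a,b\}\subseteq[n]$. In each copy, place $a$ and $b$ first, in an order set by an independent fair bit. The other nodes follow in increasing order. Then $H(G)\le L+2\log n$.

By the Cauchy–Schwarz inequality, a batch of $m$ experiments leaves at least a fraction $(n2^{-m}-1)/(n-1)$ of the pairs in each copy unseparated. Given $\{a,b\}$, the outcomes do not depend on the bits of the copies in which $a$ and $b$ are unseparated. Hence

$$H(G\mid Y)\ge H(G\mid Y,\{a,b\})\ge L\,\frac{n2^{-m}-1}{n-1}.$$

Letting $L\to\infty$ and then $n\to\infty$ gives $\rho_1(m)\ge2^{-m}$.

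**Two batches.** Take a uniformly random ordering of $K_n$, with $n=4^{m+1}$. Suppose the first batch has $t$ experiments, and put $k=2^{m-t}$. Some class $C$ of nodes unseparated by this batch has size at least $n2^{-t}$. The first $k+1$ nodes of the ordering all lie in $C$ with probability at least

$$\big(2^{-t}-k/n\big)^{k+1}=2^{-t(k+1)}\big(1-2^m/n\big)^{k+1}\ge\tfrac12\,2^{-t(k+1)}.$$

Condition on this event, on the set $B$ of these $k+1$ nodes, and on the order of the remaining nodes. The order within $B$ is uniform and does not affect the outcomes of the first batch. So the second batch is fixed.

That batch has at most $m-t$ experiments, so it leaves two nodes of $B$ unseparated. They are consecutive with probability $2/(k+1)$, and in that case swapping them changes no outcome. The posterior is then uniform on at least two DAGs. Since $tk\le2^{m-1}$ and $2^t(k+1)\le2^{m+1}$,

$$H(G\mid Y)\ge\frac{2^{-tk}}{2^t(k+1)}\ge2^{-2^{m-1}-m-1}.$$

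Finally, $H(G)\le n\log n=2^{O(m)}$.

**Any number of batches.** Take the uniform prior on $\mathcal B_m$. By Lemma 3, two members share all outcomes, so $H(G\mid Y)\ge2/M$. Thus

$$\rho_r(m)\ge\frac{2}{M\log M}\ge2^{-2^{m+1}-m+1}\ge2^{m+3-2^{m+2}}\ge\varepsilon_{m+3},$$

where the third inequality uses $2m+2\le2^{m+1}$. ∎

### A.5 Proof of Proposition 1

In both parts $K\ge8$, so $\varepsilon_m\le2^{-K/2}$.

**(a)** Here $K\ge2\log(\delta^{-1}\log N)$, so $\varepsilon_m\log N\le\delta$. Apply Lemmas 1 and 2(b).

**(b)** Here $K\ge4\log N$. For each listed $G$ and each edge critical for $G$, collect the windows of the edge's $\sigma$-later endpoint, as defined in A.1. The expected number of collected windows lying on one side of a uniform $I$ is at most $\varepsilon_mN\log N<1$.

The method of conditional expectations finds, in polynomial time, an $I$ for which no collected window lies on one side. By A.1, SC then orients all critical edges of the true DAG. By A.2, the decoder is correct. ∎

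### A.6 Proof of Theorem 2

Let $\omega$ be the size of the largest undirected clique after Batch 2. The chain components are chordal, so they have a proper coloring with $\omega$ colors. Batch 3 therefore cuts every remaining edge using $\lceil\log\omega\rceil$ experiments. It remains to bound $\omega$ for a fixed $G$.

**The guess is close.** Let $D$ be the set of endpoints of edges on which $G$ and $G_0$ differ. Certainly $|D|\le p$. Now suppose $\pi(G)>0$.

Fix any $G'\in\mathcal G$. If the edges on which $G'$ and $G$ differ have $a$ endpoints, then they contain a forest with at least $a/2$ edges. A uniform set cuts the edges of a forest independently. So $G'$ is consistent with Batch 1 with probability at most $2^{-a/2}$.

The guess $G_0$ is one of at most $1/\pi(G)$ DAGs of probability at least $\pi(G)$. For real $s\ge0$, a union bound gives

$$\mathbb P\big(|D|\ge2\log(1/\pi(G))+2s\big)\le2^{-s}.$$

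Integrating, and using $2/\ln2<3$, we obtain $\mathbb E|D|\le\mu$.

**Two properties of the forest.** Write $h=h_G$.

(i) Every parent $u$ of $v$ in $G$ equals $h^j(v)$ for some $j\ge1$. Indeed, if $u\ne h(v)$, then $u$ is a parent of $h(v)$ by (F3), and we induct along a topological order.

(ii) If neither $v$ nor $h(v)$ is in $D$, then $J$ separates them. Indeed, $v$ has the same parents in $G$ and $G_0$, and in both DAGs all its other parents point to $h(v)$. Hence $h_{G_0}(v)=h(v)$.

**Large cliques are unlikely.** Suppose $\omega\ge s+2$ for an integer $s\ge0$. Let $v$ be the last node, in $G$, of a largest undirected clique. Then $v$ has at least $s+1$ parents in its chain component. By (i), one of them is $h^j(v)$ with $j\ge s+1$. By convexity, $v,h(v),\dots,h^{s+1}(v)$ all lie in that component.

By (F2), $J$ does not separate $v$ from $h(v)$. So by (ii), some $w\in\{v,h(v)\}$ belongs to $D$. Moreover, the $s+1$ nodes $w,h(w),\dots,h^s(w)$ lie on one side of $I_2$.

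For a fixed $w$, this last event has probability at most $2^{-s}$. Since $I_2$ is independent of $D$, we get $\mathbb P(\omega\ge s+2)\le\mu2^{-s}$. Therefore

$$\mathbb E\,\omega\le1+\sum_{s\ge0}\min\{1,\mu2^{-s}\}\le4+\log\mu .$$

The total number of experiments is $3+\lceil\log\omega\rceil$. Jensen's inequality gives the stated bound. ∎

### A.7 Proof of Theorem 3

#### Upper bounds

Proposition 1 gives the entries for two batches, and also the deterministic and bounded-error entries for more batches. Theorem 2 gives the zero-error entry for three or more. For one batch with bounded error, apply Lemma 2(b) to $\lceil\log(3\log N)\rceil$ independent uniform sets.

For one deterministic batch, start with $W=\emptyset$. While two listed DAGs agree on $W$, add an edge on which they differ. Each step increases the number of distinct restrictions to $W$, so $|W|\le N-1$.

Color the graph $W$ greedily, and let $k$ be the number of colors used. Every two color classes are joined by an edge, so $\binom k2\le N-1$. The bits of the colors give $\lceil\log k\rceil\le\frac12\log N+O(1)$ experiments that cut all of $W$.

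All these procedures run in time polynomial in $p$ and $N$.

#### Lower bounds

Since a list is finite, a zero-error strategy is correct on the entire list for almost every seed.

We also use a standard fact. If $\alpha,\beta$ are independent uniform elements of a finite field $\mathbb F$, then the values $\alpha+\beta z$, for $z\in\mathbb F$, are uniform and pairwise independent. Chebyshev's inequality then gives the following.

$(\ast)$ *Take events that each depend on the value $\alpha+\beta z$ at a different $z$. If their probabilities sum to $S>0$, then the probability that none occurs is at most $1/S$.*

**One batch, deterministic or zero-error.** Take the swap list on $k$ nodes, with $k$ largest such that $\binom k2+1\le N$. A correct batch must separate every pair of nodes. It therefore has at least $\log k=\frac12\log N-O(1)$ experiments.

**Any number of batches, deterministic.** Put $m=\lfloor\log\log N\rfloor-1$. By Lemma 3, $\mathcal B_m$ has at most $N$ members and needs more than $m$ experiments.

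**Any number of batches, zero-error or bounded-error.** Put $m=\lfloor\log\log\log N\rfloor-3$, and take the product of $M^2$ copies of $\mathcal B_m$. Its size $N'=M^{M^2}$ satisfies $\log\log N'\le3\log M<2^{m+3}$, so $N'\le N$.

Let $G$ be uniform on this list. By Lemma 3, for every seed, the probability of stopping within $m$ experiments with the correct answer is at most

$$(1-1/M)^{M^2}\le e^{-M}.$$

So a bounded-error strategy needs more than $m$ experiments. A zero-error strategy has cost at least $(m+1)(1-e^{-M})\ge m$.

**One batch, bounded-error.** Let $k=2^m\ge4$ and $|\mathbb F|=2k^2$. Take $8k$ copies of $K_{2k}$, indexed by distinct elements $z\in\mathbb F$. Fix a surjection from $\mathbb F$ onto the pairs in $[2k]$.

In copy $z$, place the pair assigned to $\alpha+\beta z$ first, in an order set by an independent fair bit. The other nodes follow in increasing order. The list is the support of this distribution, and has at most $4k^42^{8k}\le2^{11k}$ members.

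Fix a batch of $m$ experiments. It divides the $2k$ nodes of each copy into at most $k$ classes, so it leaves at least $k$ pairs of that copy unseparated. The leading pair of a given copy is thus unseparated with probability at least $1/(2k)$. By $(\ast)$, some leading pair is unseparated with probability at least $3/4$.

Given such $\alpha,\beta$, flipping the bit of that copy changes the DAG but no outcome. Any decoder then errs with probability at least $1/2$. The overall error is at least $3/8>1/3$, and this remains true after averaging over seeds. Taking the largest $m$ with $2^{11k}\le N$ gives the bound $\log\log N-O(1)$.

**Two batches, zero-error.** Let $n=2^m$ and $|\mathbb F|=4^n$. Take one copy of $K_n$ for each $z\in\mathbb F$. Fix a map $\phi$ from $\mathbb F$ to subsets of $[n]$ under which every subset has $2^n$ preimages.

In the *central DAG* $G_{\alpha,\beta}$, copy $z$ begins with the block $\phi(\alpha+\beta z)$ in increasing order, and the other nodes follow in increasing order. The list consists of the central DAGs and all their *variants*. A variant is obtained by choosing one copy and reordering its initial block by a member of that block's swap list. The list has at most $4^{2n}\cdot4^n\cdot n^2\le2^{8n}$ members.

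Fix a seed on which the strategy is correct for the whole list, and let its first batch have $t$ experiments. If $t\ge m$, every run costs at least $m$. Otherwise, each copy $z$ contains a set $A_z$ of $2^{m-t}$ nodes that this batch leaves mutually unseparated.

Each event $\phi(\alpha+\beta z)=A_z$ has probability $2^{-n}$. By $(\ast)$, at least one of them occurs with probability at least $1-2^{-n}$.

Suppose it occurs for $z$. All variants of $G_{\alpha,\beta}$ in copy $z$ then have the same first-batch outcomes as $G_{\alpha,\beta}$, so they all receive the same second batch. To distinguish them, that batch must separate every pair in $A_z$. This takes at least $m-t$ experiments, so the run on $G_{\alpha,\beta}$ costs at least $m$.

Averaging over $\alpha$, $\beta$ and the seed, some central DAG has expected cost at least $m(1-2^{-n})\ge m-1$. Take $m=\lfloor\log\log N\rfloor-3$.

These five bounds cover all entries of the table. ∎

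### A.8 Proof of Theorem 4

**(a)** Let $\mathcal A$ be the set of listed DAGs consistent with the simulated outcomes so far. Let $I_1,\dots,I_t$ be the next batch, and suppose it divides $\mathcal A$ into $c$ outcome classes.

Start with $W=\emptyset$. While two members of different classes agree on $W$, add an edge on which they differ and which is cut by some $I_j$. Assign the edge to that $j$. The restriction to $W$ is constant on each class, and each step increases the number of distinct restrictions. So at the end $|W|\le c-1$, and the orientation of $W$ determines the class.

Let $I_j'$ consist of those endpoints of edges assigned to $j$ that lie in $I_j$. Split $I_j'$ into $\lceil|I_j'|/q\rceil$ pieces of size at most $q$. Each edge assigned to $j$ is cut by a piece, since its other endpoint lies outside $I_j$. Running all pieces in one batch therefore determines the outcome of the original batch, using at most $t+(c-1)/q$ experiments.

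That outcome eliminates at least $c-1$ candidates. Hence the quantities $c-1$ sum to at most $N-1$ over any run.

**(b)** The upper bound follows from (a), and the lower bounds of Theorem 3 still apply. It remains to prove a lower bound of order $N/q$.

Take $N-1$ disjoint edges. The list consists of one orientation $G_0$ and, for each $i$, the DAG $G_i$ that reverses only edge $i$. With a common seed, the runs on $G_0$ and $G_i$ coincide until edge $i$ is cut.

A strategy of any of the three kinds outputs $G_0$ with probability at least $2/3$ on $G_0$, and at most $1/3$ on $G_i$. So the run on $G_0$ cuts edge $i$ with probability at least $1/3$. A $q$-sparse experiment cuts at most $q$ of these edges. The expected number of experiments on $G_0$ is therefore at least $(N-1)/(3q)$.

**(c)** Split each experiment of SC into pieces of size at most $q$. The pieces cut every edge that the original experiment cuts. It thus suffices to show that the expected total size of the $m$ experiments is at most $3p/2$.

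The first experiment has expected size $p/2$. A node $v$ belongs to at most $c(v)\le|Q_v\cap T(v)|-1$ experiments of Batch 2. So the total size of Batch 2 is at most the number of edges left undirected by Batch 1.

Count these edges by their heads in $G$. If $v$ has at least $j$ parents in $T(v)$, then by convexity its last $j$ parents lie in $T(v)$, and so on the same side of $I$ as $v$. This has probability at most $2^{-j}$. The expected number of undirected edges is therefore at most $p\sum_{j\ge1}2^{-j}=p$. ∎
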